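\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}

\newcommand{\inn}{\mathbf{in}}
\newcommand{\out}{\mathbf{out}}
\newcommand{\lar}{\leftarrow}
\newcommand{\cln}{\!:\!}
\newcommand{\T}{\mathcal{T}}
\newcommand{\at}{\mathit{at}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\NC}{\mathit{NC}}
\newcommand{\CC}{\mathit{CC}}
\newcommand{\tr}{\mathbf{t}}
\newcommand{\fa}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\pagestyle{plain}

\title{Annotated revision programs: a classification\\
of semantics with inertia and forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Annotated revision programs describe updates of databases whose entries
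carry degrees of confidence. Fitting proposed a semantics for them, and
Marek, Pivkina and Truszczy\'nski proposed another. We determine all
semantics that satisfy a short list of postulates, for finite programs and
consistent valuations of finite support, over any complete lattice with a
De Morgan complement. Four postulates concern models, equivalence of
programs, inertia and existence. The fifth says that auxiliary atoms can be
eliminated. Over an infinite lattice exactly one semantics satisfies all
five. It agrees with the justified revisions of Marek, Pivkina and
Truszczy\'nski on the lattices they considered. Over a finite lattice, if
we also require revisions to be incomparable, there are exactly three. On
ordinary databases the five postulates leave only two possibilities:
justified revisions and Winslett's minimal change.
\end{abstract}

\section{Introduction}

A revision program consists of rules built of the expressions $\inn(a)$ and
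$\out(a)$, which say that an atom $a$ is present in a database or absent
from it. The rules define a constraint. A semantics must tell us which of
the databases satisfying this constraint are acceptable revisions of a
given initial database. There are two well-known answers. The {\em
justified revisions} of Marek and Truszczy\'nski \cite{mt98} are the models
in which every change can be derived, by applying rules forward, from the
part of the database that did not change. Winslett \cite{win88} accepts
every model whose difference from the initial database is minimal under
inclusion.

\begin{example}\label{intro}{\rm
Let the initial database be empty. The program
\[
P_1:\qquad \inn(a)\lar\out(b)
\]
has one justified revision, $\{a\}$. Minimal change also accepts $\{b\}$,
although no rule recommends inserting $b$. The program
\[
P_2:\qquad \inn(a)\lar\inn(b),\qquad \inn(a)\lar\out(b),\qquad
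\inn(b)\lar\inn(a)
\]
has one model, $\{a,b\}$. Minimal change accepts it. It is not a justified
revision, since deriving $\inn(a)$ requires reasoning by cases. One may
want a semantics that rejects $\{b\}$ for $P_1$ and accepts $\{a,b\}$ for
$P_2$. Intermediate semantics have indeed been studied \cite{ct11,bc18}.
}\hfill$\Box$
\end{example}

The choice becomes wider when revision atoms are {\em annotated} with
elements of a lattice, such as degrees of confidence or sets of experts.
Fitting \cite{fit95} gave the first semantics for annotated programs.
Marek, Pivkina and Truszczy\'nski \cite{mpt02} observed that his revisions
need not be models, and that they can change when a rule is replaced by an
equivalent one. They gave a different definition and proved that it retains
the main properties of ordinary justified revisions. Their results do not
say whether other definitions would do as well. They also assume that the
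lattice is distributive, and leave the general case for further research.

The goal of this paper is to find out how much freedom there is. We
consider finite programs and consistent valuations of finite support. A
semantics is an arbitrary function that assigns a set of revisions to a
program and an initial valuation. We impose five postulates, stated
precisely in Section \ref{post}.
\begin{itemize}
\item[-] Revisions are models of the program.
\item[-] Programs with the same consistent models have the same revisions.
\item[-] Initial information that a revision does not contradict acts as a
set of facts, and the remaining initial information plays no role.
\item[-] A classically satisfiable program has a revision when there is no
initial information.
\item[-] Auxiliary atoms, about which nothing is known initially, can be
eliminated from a program without changing its behavior in any context
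that does not mention them.
\end{itemize}
The last postulate is called {\em forgetting}. It says that a module with
private atoms can be replaced by a finite program in its public vocabulary.
We do not assume that the semantics is defined by a reduct or a least
fixpoint, that it is monotone in any sense, or even that it treats all
atoms alike.

We prove the following for every complete lattice $\T$ with a De Morgan
complement, distributive or not.
\begin{enumerate}
\item If $\T$ is infinite, exactly one semantics satisfies the five
postulates. For the lattices of \cite{mpt02}, and so for $[0,1]$, it is the
semantics of that paper restricted to consistent valuations.
\item If $\T$ is finite, exactly three semantics satisfy the five
postulates and have pairwise incomparable revisions. They are the semantics
of justified revisions, its variant that discards the revisions that cannot
be completed, and an annotated version of minimal change.
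\item On ordinary databases, a semantics satisfying the five postulates
either always gives the justified revisions or always gives Winslett's
revisions.
\end{enumerate}
Thus, the compromise sought in Example \ref{intro} is incompatible with the
postulates. A semantics that reasons by cases once must reason classically
everywhere. For normal logic programs, the two alternatives in the third
result are stable models and minimal models.

Postulates for updates by classical formulas were given by Katsuno and
Mendelzon \cite{km91}. They describe a large family of operators. Dix
\cite{dix95} proposed to identify individual semantics of logic programs by
abstract principles, and Brass and Dix \cite{bd97} characterized the stable
semantics by means of program transformations. Our inertia postulate
abstracts the fixpoint equation of McCain and Turner \cite{mct95} and of
Przymusinski and Turner \cite{pt97}. Forgetting was studied by Lin and
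Reiter \cite{lr94}. It is not always possible in answer set programming
\cite{gkl16}, where every atom is false by default. Annotations allow an
atom to have no initial value, and we only ask that such atoms can be
forgotten. In this form, forgetting is a kind of uniform interpolation. The
idea that interpolation may leave only finitely many logics goes back to
Maksimova \cite{mak77}; interpolation for extensions of Belnap's
four-valued logic was studied by P\v{r}enosil \cite{pre17}. Our proofs do
not use these results, and we know of no earlier classification of the
semantics of annotated revision programs.

The paper is organized as follows. Section \ref{prelim} recalls annotated
revision programs. In Section \ref{post}, we introduce the postulates and
the three semantics, and state the main theorem. Its proof occupies the
next three sections. In Section \ref{forget}, we derive general properties
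of forgetting. In Section \ref{fail}, we determine which programs have
revisions in the absence of initial information. This settles the case of
infinite lattices. In Section \ref{gain}, we show that a single conclusion
beyond the necessary change brings all classical conclusions with it.
Section \ref{cons} contains consequences of the classification, and Section
\ref{concl} lists open questions.

\section{Preliminaries}\label{prelim}

We fix a countably infinite set $U$ of {\em atoms} and a complete lattice
$\T$ with least element $0$ and greatest element $1\neq 0$. We assume that
$\T$ has a De Morgan complement $\alpha\mapsto\overline{\alpha}$, that is,
an order reversing involution.

A {\em valuation} assigns to each atom a pair
$\langle\alpha,\beta\rangle\in\T^2$, the evidence for the atom and the
evidence against it. Valuations are ordered componentwise by the {\em
knowledge ordering} $\leq_k$, with meet $\otimes$ and join $\oplus$. For
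valuations, the words ``above'' and ``below'' always refer to $\leq_k$.
{\em Conflation} is defined by
$-\langle\alpha,\beta\rangle=\langle\overline{\beta},\overline{\alpha}\rangle$.
It is an order reversing involution, so $-(A\oplus B)=-A\otimes -B$. A
valuation $B$ is {\em consistent} if $B\leq_k -B$. It is {\em blank} on $a$
if $B(a)=\langle 0,0\rangle$, and its {\em support} consists of the atoms
on which it is not blank. The valuation that is blank everywhere is denoted
by $\bot$. It should not be confused with the empty database, in which
every atom is known to be out. We write $B|_V$ for $B$ made blank outside
$V$, and $B\setminus H$ for $B$ made blank on $H$.

Annotated revision atoms $(\inn(a)\cln\gamma)$ and $(\out(a)\cln\gamma)$
will be called {\em literals}. If $B(a)=\langle\alpha,\beta\rangle$, then
$B$ satisfies the first when $\gamma\leq\alpha$, and the second when
$\gamma\leq\beta$. A {\em rule} has the form
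$\ell\lar\ell_1,\ldots,\ell_n$, where $n\geq0$ and $\ell,\ell_i$ are
literals. It is satisfied when its head is satisfied or some literal of its
body is not. A {\em program} is a {\em finite} set of rules. The set of
atoms occurring in $P$ is $\at(P)$, and $P$ is {\em over} $V$ if
$\at(P)\subseteq V$.

Let $T_P(B)$ be the least valuation satisfying the heads of those rules of
$P$ whose bodies $B$ satisfies. The operator $T_P$ is monotone, and $B$
satisfies $P$ if and only if $T_P(B)\leq_k B$. The least fixpoint of $T_P$
is the {\em necessary change} $\NC(P)$. It is the least valuation that
satisfies $P$.

We will use a geometric description of consistent valuations. A pair
$\langle\alpha,\beta\rangle$ is consistent exactly when the interval
$[\alpha,\overline{\beta}]$ of $\T$ is nonempty, and we identify the pair
with this interval. Accordingly, we write
\[
a\geq\gamma\ \mbox{ for }\ (\inn(a)\cln\gamma),\qquad
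a\leq\gamma\ \mbox{ for }\ (\out(a)\cln\overline{\gamma}).
\]
A {\em box} is a consistent valuation with finite support. It is {\em over}
$V$ if its support is contained in $V$. Higher boxes have smaller
intervals, and the meet of two boxes assigns to each atom the smallest
interval containing both given intervals.

For a finite set $V$, a {\em point on} $V$ is a box over $V$ that assigns a
one-element interval to each atom of $V$. Every box above such a point
agrees with it on $V$. A box over $V$ has a {\em lower corner} and an {\em
upper corner} on $V$. These are the points formed by the lower and by the
upper ends of its intervals.

From now on, a {\em model} of $P$ is a box that satisfies $P$. A {\em point
model} is a model that is a point on some finite set containing $\at(P)$.
Programs are {\em equivalent} if they have the same models.

We use three abbreviations. A box $X$ in the body of a rule stands for the
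literals $a\geq\gamma$ and $a\leq\delta$, where $a$ is in the support of
$X$ and $X(a)=[\gamma,\delta]$. A rule with the head $X$ stands for one
rule for each of these literals, and $F(X)$ denotes the set of facts
$X\lar$. Finally, the {\em constraint} $\lar A$ stands for the rules
$(a\geq1)\lar A$ and $(a\leq0)\lar A$. Here $a$ is an atom occurring in $A$
or, if $A$ is empty, any atom of the vocabulary at hand. A box satisfies
$\lar A$ exactly when it does not satisfy $A$.

The following lemma collects standard properties of Horn rules in the form
in which we need them.

\begin{lemma}\label{basic}
Let $V$ be a nonempty finite set of atoms.
\begin{enumerate}
\item The meet of a nonempty family of models of a program is a model.
\item A box over $V$ is the meet of its two corners. It satisfies the same
literals $a\geq\gamma$ as its lower corner, and the same literals
$a\leq\gamma$ as its upper corner.
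\item If $\T$ is finite and $\mathcal{M}$ is a family of boxes over $V$
closed under $\otimes$, then there is a program over $V$ whose models over
$V$ are exactly the members of $\mathcal{M}$.
\end{enumerate}
\end{lemma}
Proof. A meet satisfies a literal if and only if every member of the family
does. This gives (1), and (2) is immediate. For (3), consider each box
$X\notin\mathcal{M}$ over $V$. If no member of $\mathcal{M}$ is above $X$,
take the constraint $\lar X$. Otherwise, take $X^+\lar X$, where $X^+$ is
the least member of $\mathcal{M}$ above $X$. In both cases, the rules taken
exclude $X$ and hold in all members of $\mathcal{M}$. \hfill$\Box$

\begin{definition}
A program is {\em coherent} if it has a model, and {\em satisfiable} if it
has a point model. The {\em classical change} $\CC(P)$ of a satisfiable
program $P$ is the meet of its point models.
\end{definition}

If $P$ is coherent, $\NC(P)$ is its least model. If $P$ is satisfiable,
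$\CC(P)$ is a model too, so $\NC(P)\leq_k\CC(P)$. Both are blank outside
$\at(P)$.

We close this section with the definition from \cite{mpt02}. It assumes
that $\T$ is infinitely distributive, so that for all $\alpha,\beta$ there
is a least $\gamma$ with $\alpha\vee\gamma\geq\beta$. The {\em reduct} of
$P$ with respect to valuations $I$ and $R$ retains the rules whose bodies
$R$ satisfies. In their bodies, each literal $(l\cln\beta)$ is replaced by
$(l\cln\gamma)$, where $\alpha$ is the evidence that $I$ gives to the
revision atom $l$ and $\gamma$ is as above. The valuation $R$ is a {\em
$P$-justified revision} of $I$ if $R=(I\otimes -C)\oplus C$, where $C$ is
the necessary change of the reduct. It is proved in \cite{mpt02} that every
$P$-justified revision satisfies $P$.

\section{Postulates and three semantics}\label{post}

A {\em semantics} is a function $S$ that assigns a set $S(P,I)$ of boxes to
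each program $P$ and each box $I$. We write $S(P)$ for $S(P,\bot)$. The
postulates are as follows.

\begin{description}
\item[(P1) Models.] Every member of $S(P,I)$ is a model of $P$.
\item[(P2) Equivalence.] If $P$ and $P'$ are equivalent, then
$S(P,I)=S(P',I)$.
\item[(P3) Inertia.] $R\in S(P,I)$ if and only if
$R\in S(P\cup F(I\otimes -R))$.
\item[(P4) Existence.] If $P$ is satisfiable, then $S(P)\neq\emptyset$.
\item[(P5) Forgetting.] Let $P$ be a program, let $V$ be a nonempty finite
set of atoms, and let $H=\at(P)\setminus V$. There is a program $P^V$ over
$V$ such that
\[
S(P^V\cup Q,I)=\{R\setminus H : R\in S(P\cup Q,I)\}
\]
for every program $Q$ with no atoms from $H$ and every box $I$ that is
blank on $H$.
\item[(P6) Incomparability.] If $R,R'\in S(P,I)$ and $R\leq_k R'$, then
$R=R'$.
\end{description}

Postulate (P1) is one of the requirements of \cite{mpt02}, and (P2) is a
general form of the invariance under join required there. Fitting's
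semantics violates both. Since models may be incomplete, (P2) does not
identify a rule with its contrapositive. Rules therefore keep their
direction.

In (P3), the box $I\otimes -R$ is the part of $I$ that $R$ does not
contradict. Under (P3), a semantics is determined by the sets $S(P)$, but
(P3) places no restriction on these sets. Moreover, (P5) then follows from
its special case $I=\bot$, because
$I\otimes -R=I\otimes -(R\setminus H)$ when $I$ is blank on $H$. Postulate
(P4) asks for a revision only when there is no initial information to
retract. We will use (P6) just once, at the end of the proof.

\begin{definition}
Let $I$ and $R$ be boxes and let $P'=P\cup F(I\otimes -R)$. We define
semantics $J$, $J^s$ and $W$ as follows:
\begin{enumerate}
\item $R\in J(P,I)$ if $R=\NC(P')$;
\item $R\in J^s(P,I)$ if $P'$ is satisfiable and $R=\NC(P')$;
\item $R\in W(P,I)$ if $P'$ is satisfiable and $R=\CC(P')$.
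\end{enumerate}
\end{definition}

Thus, $J^s(P,I)$ consists of those members of $J(P,I)$ that lie below a
point model of $P$. We first show that $J$ is the semantics of justified
revisions. For ordinary programs, such a description appears in
\cite{pt97}.

\begin{theorem}\label{isjust}
Let $\T$ be infinitely distributive and let $I$ and $R$ be boxes. Then $R$
is a $P$-justified revision of $I$ if and only if $R\in J(P,I)$.
\end{theorem}
Proof. Each of the two conditions implies that $R$ is a model of $P$, so we
assume this. Let $C$ be the necessary change of the reduct, and let
$K=I\otimes R$. A valuation $X$ satisfies a reduced body if and only if
$I\oplus X$ satisfies the original body. Hence, $C$ is the least fixpoint
of $X\mapsto T_P(R\otimes(I\oplus X))$. All values of this operator are
below $R$, and $R\otimes(I\oplus X)=K\oplus X$ for $X\leq_k R$. Thus, $C$
is also the least fixpoint of $X\mapsto T_P(K\oplus X)$. It follows that
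$K\oplus C$ satisfies $P$, and that $C$ is below every valuation satisfying
$P\cup F(K)$. Therefore,
\begin{equation}\label{eq-nc}
\NC(P\cup F(K))=K\oplus C.
\end{equation}
$(\Rightarrow)$ Let $R=(I\otimes -C)\oplus C$. Then
$C\leq_k R\leq_k -R\leq_k -C$, and
\[
K\leq_k I\otimes -R\leq_k I\otimes -C\leq_k I\otimes R=K.
\]
So, $R=K\oplus C$ and $K=I\otimes -R$. By (\ref{eq-nc}), $R\in J(P,I)$.\\
$(\Leftarrow)$ Let $R\in J(P,I)$. Since $I\otimes -R\leq_k R\leq_k -R$, we
have $I\otimes -R=K$. By (\ref{eq-nc}), $R=K\oplus C$. Since
$I\leq_k -I\leq_k -K$, we get $K=I\otimes -K\otimes -C=I\otimes -C$. Hence,
$R=(I\otimes -C)\oplus C$. \hfill$\Box$

\begin{theorem}\label{sound}
The semantics $J$ satisfies (P1)--(P6). If $\T$ is finite, so do $J^s$ and
$W$.
\end{theorem}
Proof. Postulates (P1)--(P4) follow from the definitions. If $R\leq_k R'$
are revisions of $I$, then $I\otimes -R'\leq_k I\otimes -R$. Adding facts
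can only raise $\NC$ and $\CC$, so $R'\leq_k R$. This proves (P6). It
remains to prove (P5) for $I=\bot$. Fix $P$, $V$ and $H$ as in that
postulate.

For $J$, let $\Lambda$ be the set of body literals of $P$ whose atoms are
in $V$. For $A\subseteq\Lambda$, let $N_A$ be the necessary change of $P$
together with the literals of $A$ as facts. Put into $P^V$ the rules
$N_A|_V\lar A$ if $N_A$ is consistent, and $\lar A$ otherwise. A model of
$P$ that satisfies $A$ is above $N_A$. So, every model of $P$ is a model of
$P^V$.

Conversely, let $X$ be a model of $P^V$ that is blank on $H$, and let $A$
consist of the literals of $\Lambda$ that $X$ satisfies. Then $N_A$ is
consistent and $N_A|_V\leq_k X$. Let $M$ agree with $N_A$ on $H$ and with
$X$ elsewhere. The box $M$ is above $N_A$ and satisfies the same body
literals of $P$ as $N_A$. Hence, it is a model of $P$. Consequently, for
every $Q$ with no atoms from $H$, the models of $P^V\cup Q$ that are blank
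on $H$ are exactly the boxes $M\setminus H$, where $M$ is a model of
$P\cup Q$. The two programs are thus both coherent or both incoherent, and
their least models correspond.

For $J^s$ and $W$, let $\mathcal{M}$ consist of the boxes $M|_V$, where $M$
is a model of $P$ lying below a point model of $P$. This family is closed
under meets. Let $P^V$ be given by Lemma \ref{basic}(3). A point on $V$
belongs to $\mathcal{M}$ if and only if it extends to a point model of $P$.
Hence, $P^V\cup Q$ is satisfiable exactly when $P\cup Q$ is, and then
$\CC(P^V\cup Q)=\CC(P\cup Q)\setminus H$. This proves (P5) for $W$.

If $P\cup Q$ is satisfiable, its least model $N$ lies below a point model.
So, $N\setminus H$ is a model of $P^V\cup Q$. Every model of $P^V\cup Q$
that is blank on $H$ has the form $M\setminus H$ for a model $M$ of
$P\cup Q$, and is therefore above $N\setminus H$. This proves (P5) for
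$J^s$. \hfill$\Box$

\medskip
When $\T$ is finite, we fix an element $e$ that covers $0$, and use it to
make atoms two-valued. For a finite set $V$, let $\bit(V)$ consist of the
facts $(b\leq e)\lar$ for $b\in V$. In a model of these facts, each
$b\in V$ has one of the values $[0,0]$, $[e,e]$ and $[0,e]$. We denote them
by $\fa$, $\tr$ and $*$. We write $b^{\fa}$ for the literal $b\leq0$, and
$b^{\tr}$ for $b\geq e$. A {\em bit program on} $V$ is a program over $V$
that contains $\bit(V)$.

\begin{example}\label{distinct}{\rm
Let $\T$ be finite and consider the programs
\[
P=\bit(\{b\})\cup\{\lar b^{\fa}\},\qquad
Z_b=\bit(\{b\})\cup\{\lar b^{\fa},\ \lar b^{\tr}\}.
\]
Under $J$ and $J^s$, the revision of $\bot$ by $P$ gives $b$ the value $*$.
Under $W$, it gives $b$ the value $\tr$. The program $Z_b$ is coherent but
not satisfiable. It revises $\bot$ under $J$, but not under $J^s$ or $W$.
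Thus, the three semantics are distinct.
}\hfill$\Box$
\end{example}

We can now state the main result of the paper.

\begin{theorem}\label{main}
\begin{enumerate}
\item If $\T$ is infinite, then $J$ is the only semantics satisfying
(P1)--(P5).
\item If $\T$ is finite, then exactly three semantics satisfy (P1)--(P6),
namely $J$, $J^s$ and $W$.
\end{enumerate}
\end{theorem}

\section{Properties of forgetting}\label{forget}

In Sections \ref{forget}--\ref{gain}, $S$ is an arbitrary semantics
satisfying (P1)--(P5). For each $P$ and $V$, we fix a program $P^V$ as in
(P5). We say that $P$ {\em succeeds} if $S(P)\neq\emptyset$, and that it
{\em fails} otherwise. Satisfiable programs succeed, and programs that
succeed are coherent. We will replace programs by equivalent ones without
mentioning (P2) each time.

Postulate (P5) does not say what $P^V$ looks like. However, it determines
the points that satisfy it.

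\begin{lemma}\label{points}
A point $x$ on $V$ is a model of $P^V$ if and only if $P\cup F(x)$
succeeds. In particular, this is so if $x$ extends to a point model of $P$.
\end{lemma}
Proof. By (P5), $P\cup F(x)$ succeeds if and only if $P^V\cup F(x)$ does.
If $x$ is a model of $P^V$, the latter program is satisfiable and so it
succeeds. If it succeeds, it has a model. That model agrees with $x$ on
$V$, so $x$ is a model of $P^V$. \hfill$\Box$

\medskip
Since every box is a meet of points, this information sometimes shows that
forgetting leaves nothing behind.

\begin{definition}
A program $D$ is {\em harmless} for a program $P$ if there is a nonempty
finite set $V\supseteq\at(P)$ such that every point on $V$ above $\NC(P)$
extends to a point model of $D$. The atoms in $\at(D)\setminus V$ are then
called the {\em new} atoms of $D$.
\end{definition}

\begin{lemma}\label{harmless}
If $D$ is harmless for $P$ and $H$ is the set of its new atoms, then
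$S(P)=\{R\setminus H: R\in S(P\cup D)\}$.
\end{lemma}
Proof. Let $M$ be a model of $P$. Both corners of $M|_V$ are above
$\NC(P)$, so they are models of $D^V$ by Lemma \ref{points}. By Lemma
\ref{basic}, $M|_V$ is a model of $D^V$, and so is $M$. Thus, $P$ is
equivalent to $D^V\cup P$. The assertion follows from (P5). \hfill$\Box$

\medskip
For example, if $a\notin\at(P)$, the rule $(a\geq1)\lar(a\geq1)$ is
harmless for $P$, with the new atom $a$. Adding it gives an equivalent
program. Hence, all members of $S(P)$ are blank outside $\at(P)$. Together
with (P4), this gives
\begin{equation}\label{eq-empty}
S(\emptyset)=\{\bot\}.
\end{equation}
Next, we show that weakening a program cannot make it fail.

\begin{lemma}\label{mono}
If $P'$ succeeds and every model of $P'$ is a model of $P$, then $P$
succeeds.
\end{lemma}
Proof. Let $s$ occur in neither program, and let $D$ be obtained by adding
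$s\geq1$ to the body of each rule of $P'$. Then $D$ is harmless for $P$,
with no new atom other than $s$, since we can give $s$ the value $0$.

Let $x$ be the point on $\{s\}$ with the value $1$. The facts $F(x)$ are
harmless for $P'$, so $P'\cup F(x)$ succeeds. This program is equivalent to
$P\cup D\cup F(x)$. By Lemma \ref{points}, $(P\cup D)^{\{s\}}$ is
satisfiable, and so it succeeds. By (P5), $P\cup D$ succeeds. By Lemma
\ref{harmless}, so does $P$. \hfill$\Box$

\medskip
The last lemma of this section bounds the revisions in terms of failure.

\begin{lemma}\label{upper}
If some member of $S(P)$ satisfies a literal $\ell$, then
$P\cup\{\lar\ell\}$ fails.
\end{lemma}
Proof. Let $u$ occur neither in $P$ nor in $\ell$, and let
$P_1=P\cup\{(u\geq1)\lar\ell\}$. The added rule is harmless for $P$, with
the new atom $u$. So, some member of $S(P_1)$ satisfies $\ell$. By (P1), it
satisfies $u\geq1$.

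Suppose that $P\cup\{\lar\ell\}$ succeeds, and let $x$ be any point on
$\{u\}$. By Lemma \ref{harmless}, $P\cup\{\lar\ell\}\cup F(x)$ succeeds. By
Lemma \ref{mono}, so does $P_1\cup F(x)$. Thus, all points on $\{u\}$ are
models of $P_1^{\{u\}}$. By Lemma \ref{basic}, this program is equivalent
to the empty one. Now (\ref{eq-empty}) and (P5) imply that all members of
$S(P_1)$ are blank on $u$, a contradiction. \hfill$\Box$

\section{Programs that fail}\label{fail}

The class of programs that succeed lies between the satisfiable programs
and the coherent ones. We will show that it is one of these two classes.
The first step turns any coherent program that fails into a device for
expressing disjunction.

\begin{lemma}\label{disj}
Let $P_0$ be a coherent program that fails, and let $\ell_0,\ell_1$ be
literals whose atoms are not in $\at(P_0)$. There is a program $G$, using
only these atoms and the atoms of $P_0$, such that:
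\begin{enumerate}
\item every point on the atoms of $\ell_0$ and $\ell_1$ that satisfies one
of the two literals extends to a point model of $G$;
\item $G\cup\{\lar\ell_0,\ \lar\ell_1\}$ fails.
\end{enumerate}
\end{lemma}
Proof. Let $B=\NC(P_0)$, and let $\Lambda$ be the set of body literals of
$P_0$ that $B$ does not satisfy. Let $G$ consist of $F(B)$ and the rules
\[
\begin{array}{ll}
\ell_0\lar m, & \mbox{for $m\in\Lambda$ of the form $a\geq\gamma$},\\
\ell_1\lar m, & \mbox{for $m\in\Lambda$ of the form $a\leq\gamma$}.
\end{array}
\]
Extend a point satisfying $\ell_0$ by the upper corner of $B$ on
$\at(P_0)$. By Lemma \ref{basic}(2), no body of a rule of the second kind
is satisfied, and we obtain a model of $G$. For a point satisfying
$\ell_1$, use the lower corner. This proves (1).

A model $M$ of the program in (2) is above $B$ and satisfies no literal of
$\Lambda$. If $M$ satisfies the body of a rule of $P_0$, then so does $B$.
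Therefore $B$, and hence $M$, satisfies its head. Thus, $M$ is a model of
$P_0$, and (2) follows from Lemma \ref{mono}. \hfill$\Box$

\medskip
Forgetting the atoms of $P_0$ must now produce a finite program whose point
models are described by a disjunction. This restricts the lattice.

\begin{lemma}\label{finite}
If some coherent program fails, then $\T$ is finite.
\end{lemma}
Proof. Fix $\alpha\in\T$ and let $L=\{\gamma\in\T:\gamma\not\geq\alpha\}$.
Apply Lemma \ref{disj} to the literals $a\geq\alpha$ and $a'\geq\alpha$,
where $a$ and $a'$ are distinct atoms outside $\at(P_0)$. Let $V=\{a,a'\}$
and identify points on $V$ with pairs of elements of $\T$. By Lemmas
\ref{points}, \ref{mono} and \ref{disj}, the points that violate $G^V$ are
exactly those in $L\times L$.

The points that violate one rule over $V$ form a product of two subsets of
$\T$. If this product is nonempty, the factor for the atom not occurring in
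the head is an interval. Thus, $L\times L$ is a finite union of nonempty
products, each having an interval as one of its factors. These intervals
are contained in $L$. They also cover $L$, since for $\gamma\in L$ the pair
$(\gamma,\gamma)$ belongs to one of the products. The same argument applies
to $\{\gamma:\gamma\not\leq\alpha\}$. Consequently, for every $\alpha$, the
set $\T\setminus\{\alpha\}$ is a finite union of intervals.

The rest is the compactness of the interval topology of a complete lattice
\cite{fri42}. We give the argument. Suppose that $\T$ is infinite, and let
$\mathcal{U}$ be a nonprincipal ultrafilter on the set $\T$. Put
\[
\alpha=\bigvee\{\gamma:[\gamma,1]\in\mathcal{U}\}.
\]
As $\T\setminus\{\alpha\}\in\mathcal{U}$, some interval
$[\gamma,\delta]\in\mathcal{U}$ omits $\alpha$. By the definition of
$\alpha$, we have $\gamma\leq\alpha$. Every interval
$[\gamma',1]\in\mathcal{U}$ meets $[\gamma,\delta]$, so
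$\gamma'\leq\delta$. Hence, $\alpha\leq\delta$, a contradiction.
\hfill$\Box$

\begin{theorem}\label{failure}
Either every coherent program succeeds, or $\T$ is finite and the programs
that succeed are exactly the satisfiable ones.
\end{theorem}
Proof. Let $P_0$ be a coherent program that fails. By Lemma \ref{finite},
$\T$ is finite. We show in three steps that every unsatisfiable program
fails.

First, let $b\notin\at(P_0)$ and consider the program $Z_b$ of Example
\ref{distinct}. Let $G$ be given by Lemma \ref{disj} for the literals
$b^{\fa}$ and $b^{\tr}$. By part (1) of that lemma, $G$ is harmless for
$Z_b$. By part (2) and Lemma \ref{mono}, $Z_b\cup G$ fails. Hence, $Z_b$
fails.

Second, let $P$ be an unsatisfiable bit program on a set $V$ disjoint from
$\at(P_0)$. We prove that $P$ fails by induction on $|V|$. If $V=\{b\}$,
all models of $P$ are models of $Z_b$, and Lemma \ref{mono} applies.
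Otherwise, choose $z\in V$ and let $V'=V\setminus\{z\}$. For each point $x$
on $V'$, every model of $P\cup F(x)$ gives $z$ the value $*$, since $P$ is
unsatisfiable. Such a model satisfies $Z_z$, so $P\cup F(x)$ fails. By
Lemma \ref{points}, $P^{V'}\cup\bit(V')$ is unsatisfiable. It fails by the
induction hypothesis. By (P5), the program $P\cup\bit(V')=P$ fails.

Third, let $P$ be any unsatisfiable program. Choose a finite set $Y$,
disjoint from $\at(P)\cup\at(P_0)$, and a map $\pi$ from the points on $Y$
satisfying $\bit(Y)$ onto the points on $\at(P)$. This is possible because
$\T$ is finite. With $y$ ranging over the domain of $\pi$, let
\[
D=\bit(Y)\cup\bigcup_y\,\{\pi(y)\lar y\},\qquad
Z=\bit(Y)\cup\bigcup_y\,\{\lar y\}.
\]
Since $\pi$ is onto, $D$ is harmless for $P$. No model of $P\cup D$ is
above any $y$, for then $\pi(y)$ would be a point model of $P$. So, all
models of $P\cup D$ are models of $Z$, which fails by the second step. By
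Lemmas \ref{mono} and \ref{harmless}, $P$ fails. \hfill$\Box$

\begin{corollary}\label{caseJ}
If every coherent program succeeds, then $S=J$. In particular, $S=J$ if
$\T$ is infinite.
\end{corollary}
Proof. Let $R\in S(P)$. By (P1), $\NC(P)\leq_k R$. If $R$ satisfies a
literal $\ell$, then $P\cup\{\lar\ell\}$ is not coherent, by Lemma
\ref{upper}. Hence, $\NC(P)$ satisfies $\ell$. Thus, $S(P)=\{\NC(P)\}$ for
coherent $P$, and $S(P)=\emptyset$ otherwise. By (P3), $S=J$. The last
assertion follows from Lemma \ref{finite}. \hfill$\Box$

\section{Revisions beyond the necessary change}\label{gain}

Until Theorem \ref{tri}, we assume the second alternative of Theorem
\ref{failure}. So, $\T$ is finite and a program succeeds exactly when it is
satisfiable. By Lemma \ref{upper}, a literal satisfied by a member of
$S(P)$ holds in all point models of $P$. Therefore,
\begin{equation}\label{eq-bounds}
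\NC(P)\leq_k R\leq_k\CC(P)\qquad\mbox{for all $R\in S(P)$}.
\end{equation}
We say that $P$ {\em gains} a literal $\ell$ if some member of $S(P)$
satisfies $\ell$ and $\NC(P)$ does not. We will reduce an arbitrary gain to
a gain on one two-valued atom, and then transfer it to all programs. Below,
$\eps$ and $\eta$ range over $\{\fa,\tr\}$.

\begin{lemma}\label{tobits}
If some program gains a literal, then some bit program gains a literal of
the form $b^{\eps}$.
\end{lemma}
Proof. Let $P$ gain $\ell$. Let $\Lambda$ consist of $\ell$ and the
literals of $P$, and let $V$ be the set of their atoms. For each
$m\in\Lambda$, take a separate atom $b_m\notin V$, and let $Y$ be the set
of these atoms. Define
\[
D=\bit(Y)\cup\{\,b_m^{\tr}\lar m,\ \ m\lar b_m^{\tr}\ :\ m\in\Lambda\,\}.
\]
For a point $x$ on $V$, let $\hat{x}$ be the point on $Y$ that gives $b_m$
the value $\tr$ if $x$ satisfies $m$, and $\fa$ otherwise. Together, $x$
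and $\hat{x}$ form a point model of $D$. Thus, $D$ is harmless for $P$.
Consequently, some member of $S(P\cup D)$ satisfies $\ell$, and hence
$b_\ell^{\tr}$.

Let $P'$ be obtained from $P$ by replacing each literal $m$ with
$b_m^{\tr}$. Then $P\cup D$ is equivalent to $P'\cup D$. By (P5), the bit
program
\[
P_1=D^Y\cup P'\cup\bit(Y)
\]
has a revision of $\bot$ that satisfies $b_\ell^{\tr}$.

Let $x$ and $y$ be the corners of $\NC(P)$ on $V$, and let
$M=\hat{x}\otimes\hat{y}$. By Lemmas \ref{points} and \ref{basic}, $M$ is a
model of $D^Y\cup\bit(Y)$. It satisfies $b_m^{\tr}$ if and only if $\NC(P)$
satisfies $m$. So, $M$ is a model of $P_1$ that does not satisfy
$b_\ell^{\tr}$. Hence, $P_1$ gains this literal. \hfill$\Box$

\medskip
A {\em tie} of an atom $y$ to an atom $b$ is a set of four rules
\[
y^{\tr}\lar b^{\eta},\qquad b^{\eta}\lar y^{\tr},\qquad
y^{\fa}\lar b^{\eta'},\qquad b^{\eta'}\lar y^{\fa},
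\]
where $\{\eta,\eta'\}=\{\fa,\tr\}$. The tie is {\em direct} if $\eta=\tr$.
In a model of a tie and of $\bit(\{b,y\})$, the value of $b$ determines the
value of $y$. A tie is satisfied when both values are $*$.

\begin{lemma}\label{drop}
Let a bit program $P$ on $V$ gain $b^{\eps}$, and let
$b\in V_0\subseteq V$. Suppose that for each $y\in V\setminus V_0$ the
program $P$ contains a tie of $y$ to $b$ or a fact $y^{\eta}\lar$. Then
some bit program on $V_0$ gains $b^{\eps}$.
\end{lemma}
Proof. By Lemma \ref{basic}(3), there is a bit program $P_0$ on $V_0$ whose
models over $V_0$ are the restrictions of the models of $P$. Let $D$
consist of $\bit(V\setminus V_0)$ and of one such tie or fact for each
$y\in V\setminus V_0$. In a model of $P_0\cup D$, the values on $V_0$
determine the values on $V$. So, $P$ is equivalent to $P_0\cup D$. The
program $D$ is harmless for $P_0$. Hence, some member of $S(P_0)$ satisfies
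$b^{\eps}$, while $\NC(P_0)=\NC(P)|_{V_0}$ does not. \hfill$\Box$

\medskip
It is tempting to tie all the atoms to $b$ at once. However, we have not
assumed that adding rules preserves conclusions. The proof of the next
lemma obtains from forgetting the part of this property that is needed.

\begin{lemma}\label{toone}
If some program gains a literal, then some bit program on a single atom $b$
gains a literal $b^{\eps}$.
\end{lemma}
Proof. By Lemma \ref{tobits}, there is a bit program $P$ on a set $V$ that
gains a literal $b^{\eps}$. Choose one with $|V|$ as small as possible, and
suppose that $|V|\geq2$. Let $N=\NC(P)$. By (\ref{eq-bounds}), $b\in V$ and
$N(b)=*$. Choose $z\in V\setminus\{b\}$ and let $V'=V\setminus\{z\}$.

{\em Step 1: reduction to two atoms.} By (P5), some member of
$S(P^{V'}\cup\bit(V'))$ satisfies $b^{\eps}$. By the choice of $V$, this is
not a gain. So, all models of $P^{V'}\cup\bit(V')$ satisfy $b^{\eps}$. By
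(P1) and (P5),
\begin{equation}\label{eq-ctx}
\mbox{for every $Q$ over $V'$, all members of $S(P\cup Q)$ satisfy
$b^{\eps}$.}
\end{equation}
Since $P$ succeeds, it has a point model $E$ on $V$. Define $Q$ by taking,
for each $y\in V\setminus\{b,z\}$, the fact $y^{\eta}\lar$ if $N(y)=\eta$,
and the tie of $y$ to $b$ that holds in $E$ if $N(y)=*$. Both $E$ and $N$
are models of $P\cup Q$. Thus, $P\cup Q$ succeeds and, by (\ref{eq-ctx}),
it gains $b^{\eps}$. By Lemma \ref{drop} and the choice of $V$, we have
$V=\{b,z\}$. Moreover, $N(z)=*$. Otherwise, we could add to $P$ a fact
fixing $z$ without changing its models, and Lemma \ref{drop} would remove
$z$.

{\em Step 2: a normal form.} Let $X$ be a box over $V$ that satisfies
$\bit(V)$ and is not a model of $P$. We choose a rule that is false in $X$
and true in all models of $P$. Its body consists of those literals among
$b^{\fa},b^{\tr},z^{\fa},z^{\tr}$ that $X$ satisfies. The body is nonempty,
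as $X\neq N$. If no model of $P$ is above $X$, the head is a literal
$b^{\eta}$ that $X$ does not satisfy. Otherwise, the least model above $X$
has a value $\eta$ on some atom $y\in V$ with $X(y)=*$, and the head is
$y^{\eta}$.

If $z$ occurs in the head of this rule, the body is a literal on $b$. If
$z$ occurs in the body, the head is a literal on $b$. Therefore, $P$ is
equivalent to $\bit(V)\cup P_b\cup P_z$, where $P_b$ does not mention $z$,
and each rule of $P_z$ has exactly one occurrence of $z$ and at least one
occurrence of $b$.

{\em Step 3: elimination of $z$.} Replace each occurrence of $b$ in $P_z$
by a separate fresh atom. Let $Y$ consist of these atoms and $b$. Let $D$
consist of the resulting rules and $\bit(Y\cup\{z\})$. Let $Q_1$ consist of
$P_b$, $\bit(Y)$, and the direct ties of the fresh atoms to $b$. The
program $D\cup Q_1$ is equivalent to $P$ extended by these ties and
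$\bit(Y)$. This extension is harmless for $P$. Hence, some member of
$S(D\cup Q_1)$ satisfies $b^{\eps}$. By (P5), so does some member of
$S(D^Y\cup Q_1)$.

For every $y\in Y$ and every $\eta$, the program $D$ has a point model in
which $y$ has the value $\eta$. Indeed, apart from the facts of $\bit(Y)$,
the atom $y$ occurs in at most one rule. We make that rule true by the
choice of a value for $z$. We make each remaining rule true by the choice
of a value for one of its own fresh atoms.

By Lemma \ref{points}, the restrictions of these points to $Y$ are models
of $D^Y$. Their meet has the value $*$ on all of $Y$, and is a model of
$D^Y$ as well. It satisfies the ties, and it satisfies $P_b$ because $N$
does. Thus, the bit program $D^Y\cup Q_1$ gains $b^{\eps}$. In this
program, every atom other than $b$ is tied to $b$. By Lemma \ref{drop}, a
bit program on $\{b\}$ gains $b^{\eps}$. This contradicts $|V|\geq2$.
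\hfill$\Box$

\begin{lemma}\label{toall}
If some program gains a literal, then $\CC(P)\in S(P)$ for every
satisfiable program $P$.
\end{lemma}
Proof. By Lemma \ref{toone}, a bit program $P_0$ on $\{b\}$ gains
$b^{\eps}$. By (\ref{eq-bounds}), its models over $\{b\}$ are given by the
values $*$ and $\eps$. Consider any bit program $P_1$ on $\{b\}$ whose only
point model on $\{b\}$ has the value $\eps$. Either $P_1$ is equivalent to
$P_0$, or all its models satisfy $b^{\eps}$. In both cases, some member of
$S(P_1)$ satisfies $b^{\eps}$.

Let $P$ be satisfiable, and assume first that $b\notin\at(P)$. Let
$X=\CC(P)$, and let $D$ consist of $\bit(\{b\})$ and the rules
\[
b^{\eps}\lar X\qquad\mbox{and}\qquad X\lar b^{\eps}.
\]
The program $D$ is harmless for $P$: give $b$ the value $\eps$ at points
above $X$, and the opposite value at other points. The program $P\cup D$ is
satisfiable, and all its point models satisfy $b^{\eps}$. By Lemma
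\ref{points}, the first paragraph applies to
$P_1=(P\cup D)^{\{b\}}\cup\bit(\{b\})$. By (P5), some member of
$S(P\cup D)$ satisfies $b^{\eps}$, and hence is above $X$. By Lemma
\ref{harmless}, some member of $S(P)$ is above $X$. By (\ref{eq-bounds}),
it equals $X$.

If $b\in\at(P)$, choose $b'\notin\at(P)$ and let $P_0'$ be $P_0$ with $b$
replaced by $b'$. The case just proved gives $\CC(P_0')\in S(P_0')$. So,
$P_0'$ gains $(b')^{\eps}$, and we can use it in place of $P_0$.
\hfill$\Box$

\medskip
We now drop the assumption made at the beginning of this section and
collect the results.

\begin{theorem}\label{tri}
If $S$ satisfies (P1)--(P5), then one of the following holds:
\begin{enumerate}
\item $S=J$;
\item $\T$ is finite and $S=J^s$;
\item $\T$ is finite, $S(P)$ is empty for every unsatisfiable $P$, and
$\CC(P)$ is the greatest member of $S(P)$ for every satisfiable $P$.
\end{enumerate}
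\end{theorem}
Proof. If $S\neq J$, then by Corollary \ref{caseJ} and Theorem
\ref{failure} the lattice is finite and exactly the satisfiable programs
succeed. If no program gains a literal, then $S(P)=\{\NC(P)\}$ for all
satisfiable $P$, and $S=J^s$ by (P3). Otherwise, (3) follows from Lemma
\ref{toall} and (\ref{eq-bounds}). \hfill$\Box$

\medskip\noindent
Proof of Theorem \ref{main}. By Theorem \ref{sound}, the semantics listed
satisfy the postulates. By Example \ref{distinct}, they are distinct when
$\T$ is finite. If $\T$ is infinite, only the first case of Theorem
\ref{tri} is possible. In its third case, (P6) gives $S(P)=\{\CC(P)\}$ for
satisfiable $P$, and so $S=W$ by (P3). \hfill$\Box$

\section{Consequences of the classification}\label{cons}

We first return to ordinary revision programs. Let $\T$ have two elements
and annotate all revision atoms with $1$. A database over a finite set
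$V\supseteq\at(P)$ is then a point on $V$. A database $R$ is a {\em
Winslett revision} of a database $I$ if it is a model of $P$, and its
symmetric difference with $I$ is minimal under inclusion among all
databases that are models of $P$.

\begin{theorem}\label{ordinary}
Let $\T$ have two elements and let $S$ satisfy (P1)--(P5). Either $S(P,I)$
is the set of $P$-justified revisions of $I$ for all ordinary programs $P$
and databases $I$, or it is the set of Winslett revisions for all such $P$
and $I$.
\end{theorem}
Proof. Let $I$ be a point on $V\supseteq\at(P)$ and let $R\in S(P,I)$. By
(P3) and the observation after Lemma \ref{harmless}, $R$ is blank outside
$V$. By (P1) and (P3), $I\otimes -R\leq_k R$. If $R$ were blank on some
$a\in V$, this would give $I(a)\leq_k R(a)$, which is impossible. So, all
members of $S(P,I)$ are points on $V$. For any point $R$ on $V$, we have
$I\otimes -R=I\otimes R$.

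Applying this to $J$, we see that all members of $J(P,I)$ are point models.
Hence, $J(P,I)=J^s(P,I)$. By Theorem \ref{isjust}, these are the consistent
annotated justified revisions, and on databases they coincide with the
ordinary ones \cite{mpt02}. This covers the first two cases of Theorem
\ref{tri}.

In the third case, a point $R$ on $V$ belongs to $S(P,I)$ if and only if
$P\cup F(I\otimes R)$ is satisfiable and has the classical change $R$. This
means that $R$ is the only point model of $P$ on $V$ above $I\otimes R$. A
database is above $I\otimes R$ exactly when its difference from $I$ is
contained in that of $R$. Thus, the condition says that $R$ is a Winslett
revision. \hfill$\Box$

\medskip
A normal logic program can be read as a revision program, with $\inn(a)$
for $a$ and $\out(a)$ for ${\it not}\ a$. The justified revisions of the
empty database are then its stable models \cite{mt98}, and the Winslett
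revisions are its minimal models. By Theorem \ref{ordinary}, these are the
only two semantics of finite normal logic programs that arise in this way
from a semantics satisfying (P1)--(P5).

Next, we observe that the revision formula and two basic theorems of
\cite{mpt02} remain true of $J$ without distributivity.

\begin{theorem}\label{props}
For every complete lattice $\T$ with a De Morgan complement, the following
hold.
\begin{enumerate}
\item If $R\in J(P,I)$, then $R=(I\otimes -C)\oplus C$, where $C=T_P(R)$.
\item If $I$ is a model of $P$, then $J(P,I)=\{I\}$.
\item If $R\in J(P,I)$ is a model of $P'$, then $R\in J(P\cup P',I)$.
\end{enumerate}
\end{theorem}
Proof. Let $R\in J(P,I)$ and $K=I\otimes -R$. We have $K\oplus C\leq_k R$,
so $T_P(K\oplus C)\leq_k C$. Thus, $K\oplus C$ is a model of $P\cup F(K)$,
and it equals $R$. As $I\leq_k -K$, we get
$K=I\otimes -K\otimes -C=I\otimes -C$. This proves (1).

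If $I$ is a model of $P$, then $I\in J(P,I)$, because $I\otimes -I=I$. For
any $R\in J(P,I)$, the box $I$ is a model of $P\cup F(K)$, so $R\leq_k I$.
Hence, $I\leq_k -R$, which gives $K=I$ and $R=I$. This proves (2). Finally,
the least model of a program remains its least model when we add rules that
it satisfies. This proves (3). \hfill$\Box$

\medskip
Over a finite lattice, each of two further requirements singles out $J$.

\begin{corollary}
Let $\T$ be a fixed finite lattice and let $S$ satisfy (P1)--(P6).
\begin{enumerate}
\item $S=J$ if and only if every model $I$ of every program $P$ belongs to
$S(P,I)$.
\item If ${\rm P}\neq{\rm NP}$, then $S=J$ if and only if the relation
$R\in S(P,I)$ can be decided in polynomial time.
\end{enumerate}
\end{corollary}
Proof. Part (1) follows from Theorems \ref{main} and \ref{props}, since the
coherent program $Z_b$ has no revisions under $J^s$ or $W$.

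For (2), the necessary change is computed in polynomial time by iterating
$T_P$. Given a set $\varphi$ of nonempty clauses, let $P_\varphi$ be the
bit program on its variables with one constraint for each clause, excluding
the assignments that falsify that clause. The box with the value $*$ on all
these variables belongs to $J^s(P_\varphi)$ exactly when $\varphi$ is
satisfiable. The point with all values $\tr$ belongs to $W(P_\varphi)$
exactly when it is the only assignment satisfying $\varphi$. The first
condition is NP-hard. The second is coNP-hard: for a formula $\psi$ in
conjunctive normal form with variables $x_i$, apply it to the clauses of
$(\psi\vee y)\wedge\bigwedge_i(\neg y\vee x_i)$. \hfill$\Box$

\begin{remark}{\rm
No postulate can be omitted from Theorem \ref{main}(2). Each of the
following semantics violates only the postulate indicated. Where just the
sets $S(P)$ are given, $S$ is extended by (P3).
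\begin{itemize}
\item[(P1)] $S(P,I)=\{\bot\}$.
\item[(P2)] $S(P)$ consists of all points on $\at(P)$ that satisfy $P$.
\item[(P3)] $S(P,I)=J(P,\bot)$.
\item[(P4)] $S(P,I)=\emptyset$.
\item[(P5)] $S(P)=W(P)$ for satisfiable $P$, and $S(P)=J(P)$ otherwise.
\item[(P6)] $S(P,I)=J^s(P,I)\cup W(P,I)$.
\end{itemize}
In the second example, $P^V$ is a program that mentions exactly the atoms
of $\at(P)\cap V$ and defines the projections of the point models, or an
incoherent program if $P$ is unsatisfiable. In the last one, (P5) holds
because the proof of Theorem \ref{sound} uses the same $P^V$ for $J^s$ and
$W$.
}\end{remark}

\section{Conclusions and further research}\label{concl}

We have classified the semantics of finite annotated revision programs, on
consistent valuations of finite support, that satisfy the postulates of
Section \ref{post}. The definition of Marek, Pivkina and Truszczy\'nski has
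an extension to all complete lattices with a De Morgan complement, and it
is the only solution when the lattice is infinite. Over a finite lattice,
the only alternatives with incomparable revisions add a classical
satisfiability test or use classical consequence throughout.

Three questions remain. First, the uniqueness for infinite lattices uses
the requirement that the result of forgetting be a finite program. If
programs may have infinitely many rules over finitely many atoms, then
every family of boxes over a finite set that is closed under nonempty meets
is definable. The proof of Theorem \ref{sound} then gives forgetting for
$J^s$ and $W$ over every lattice. We do not know whether further semantics
appear in that setting.

Second, we did not consider inconsistent valuations. On them, the justified
revisions of \cite{mpt02} can change when a rule $\ell\lar\ell$ is added. A
characterization of that larger semantics would need a finer notion of
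equivalence, perhaps one based on the s-models of \cite{mpt02}.

Finally, our proofs rely on the fact that models are closed under meets.
This fails for programs with disjunctions in the heads, and their semantics
are still to be classified.

\end{document}
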